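# On the reduction of semistrictly quasi-monotone variational inequality problems to monotone ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying a mapping by a positive function does not change the solutions of its variational inequalities. We determine how far this operation reduces semistrictly quasi-monotone problems to monotone ones. On a closed convex set with nonempty interior in a Hilbert space, every continuous quasi-monotone affine mapping becomes monotone on the interior after division by a power of an affine function. On a convex body in $\mathbb R^n$, a continuous quasi-monotone mapping is a limit of positive multiples of monotone mappings exactly when it satisfies a product inequality along cycles. For $n\ge3$, this inequality fails on an open dense subset of the continuous semistrictly quasi-monotone mappings. The failure can be essentially total: in dimension at least three there are smooth pseudo-monotone mappings of supremum norm $1$ whose distance from the positive multiples of monotone mappings is arbitrarily close to $1$. An explicit cubic mapping shows that the reduction can fail in the plane as well.

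## 1 Introduction

Variational inequalities are a common language for optimization, complementarity and equilibrium problems, and their classical theory concerns monotone mappings. Much work has gone into weakening that assumption. Korpelevich's extragradient method [13] and related methods have been studied for pseudo-monotone mappings [21], for quasi-monotone mappings [14], and for mappings whose dual problem is solvable [3, 22]. Chang, Salahuddin, Wang and Liu [4] consider semistrictly quasi-monotone mappings that are Lipschitz and sequentially weakly continuous.

Two concrete families appear in [4]: the quasi-monotone affine mappings of Lemma 2.7(ii), and the test mapping $(\beta-\|u\|)u$ on a ball of radius less than $\beta$. The latter is not monotone. It is, however, a positive multiple of the identity, so it has the same solutions as the identity on every convex subset of the ball. This raises a basic question about the scope of the theory.

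> Is every semistrictly quasi-monotone mapping a positive multiple of a monotone mapping, or at least a limit of such multiples?

Equivalence of pseudo-monotone operators up to positive factors was studied by Hadjisavvas [8]. For gradients the picture is classical. A quasi-convex function need not be an increasing transform of a convex function [7, 11], but convex preferences can be approximated by preferences with concave utilities [10, 15]. Quasi-convex quadratic functions admit explicit convexifying transforms [19].

Outside the gradient case, the closest work known to us is that of John [9]. He characterized the finite sets of demand data that can be made monotone by positive weights. Some finite data satisfy the weak axiom of revealed preference and admit no such weights, for instance the three points in [1, Example 1]. That example does not decide the question, because it is not the restriction of a continuous semistrictly quasi-monotone mapping on a convex set (Remark 2.5).

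In this paper we answer the question as follows.

1. For affine mappings on convex sets with nonempty interior the answer is yes, with an explicit factor on the interior (Theorem 3.1).
2. For continuous mappings on a convex body in $\mathbb R^n$, the limits in question are characterized by a multiplicative analogue of cyclic monotonicity (Theorem 3.2). They include the standard examples (Corollary 3.3). Already in $\mathbb R^3$, cycles of bounded length do not suffice (Proposition 4.6).
3. In every Hilbert space of dimension at least three the answer is no, even under the hypotheses of [4, Theorem 3.4]. There is not even a universal angle below $\pi/2$ within which a monotone mapping can follow the given one (Theorem 4.2).
4. On convex bodies in $\mathbb R^n$, $n\ge3$, the negative answer is the typical one (Theorem 4.4).

To our knowledge these results are new. They show that the generalized monotone theory is essentially wider than the monotone one, and that its customary examples do not reveal this. Section 5 gives polynomial examples, of the least possible degrees, that do.

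## 2 Preliminaries

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior, and *smooth* means $C^\infty$. For $Q:C\to H$, the problem $\mathrm{VI}(C,Q)$ and its dual $\mathrm{DVI}(C,Q)$ ask for $u^*\in C$ such that, respectively,
$$\langle Q(u^*),u-u^*\rangle\ge0\quad\forall u\in C,\qquad\qquad \langle Q(u),u-u^*\rangle\ge0\quad\forall u\in C.$$

**Definition 2.1** The mapping $Q$ is called

(a) *monotone* if $\langle Q(u)-Q(v),u-v\rangle\ge0$ for all $u,v$, and *strongly monotone* if $Q-\delta I$ is monotone for some $\delta>0$;

(b) *pseudo-monotone* if $\langle Q(v),u-v\rangle\ge0$ implies $\langle Q(u),u-v\rangle\ge0$;

(c) *quasi-monotone* if $\langle Q(v),u-v\rangle>0$ implies $\langle Q(u),u-v\rangle\ge0$;

(d) *semistrictly quasi-monotone* if it is quasi-monotone and $\langle Q(v),u-v\rangle>0$ implies $\langle Q(z),u-v\rangle>0$ for some $z$ in the open segment between $(u+v)/2$ and $u$.

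We have (a) ⇒ (b) ⇒ (d) ⇒ (c); see [4, Lemma 2.7(i)].

**Definition 2.2** $Q$ is *rescaled monotone* on a set $D$ if $Q=\varphi M$ on $D$, where $\varphi:D\to(0,\infty)$ and $M:D\to H$ is monotone. No continuity of $\varphi$ or $M$ is required.

**Definition 2.3** For points $u_1,\dots,u_m\in C$, with indices taken modulo $m$, put
$$a_i=\langle Q(u_i),u_{i+1}-u_i\rangle,\qquad b_i=\langle Q(u_{i+1}),u_{i+1}-u_i\rangle .$$
The points form an *ascending cycle* if all $a_i>0$. We say that $Q$ satisfies the *product condition* if it is quasi-monotone and every ascending cycle satisfies
$$a_1a_2\cdots a_m\le b_1b_2\cdots b_m. \tag{2.1}$$

**Lemma 2.4**

(i) *Monotone mappings satisfy the product condition. The condition is preserved by multiplication by nonnegative functions and by pointwise weak limits.*

(ii) *Suppose that $Q$ is $C^1$ and satisfies the product condition. Let $c$ be a closed piecewise $C^1$ curve in $C$ with $\langle Q(c),\dot c\rangle>0$ on each closed piece. Then*
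$$\oint\frac{\langle Q'(c)\dot c,\dot c\rangle}{\langle Q(c),\dot c\rangle}\,dt\ge0. \tag{2.2}$$

*Proof* (i) Monotonicity gives $a_i\le b_i$. An ascending cycle of $\varphi Q$ is an ascending cycle of $Q$, and both sides of (2.1) acquire the same factor $\prod_i\varphi(u_i)$. An ascending cycle of a limit is eventually ascending for the approximating mappings, so (2.1) passes to the limit. Quasi-monotonicity is preserved for the same reasons.

(ii) Inscribe a fine polygon whose vertices include the corners of $c$. A parameter step $\Delta t$ gives, uniformly,
$$a_i=\Delta t\,(\langle Q(c),\dot c\rangle+o(1)),\qquad b_i-a_i=(\Delta t)^2(\langle Q'(c)\dot c,\dot c\rangle+o(1)).$$
Thus the nonnegative sums $\sum_i\log(b_i/a_i)$ converge to the integral. □

**Remark 2.5** A quasi-monotone mapping has no ascending cycle with $m\le2$. If $Q$ is continuous and semistrictly quasi-monotone, then (2.1) also holds for $m=3$.

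Indeed, the dual problem is solvable on every compact convex subset of $C$ [6]. Let $\sum_i t_iu_i$ be a convex combination that solves it on the triangle. Then $t_{i+1}a_i\le t_{i-1}b_{i-1}$ for all $i$. If one $t_i$ vanished, all would. Hence all are positive, and multiplying the three inequalities gives (2.1).

Call a $C^1$ mapping *regular* if
$$v\ne0,\quad\langle Q(u),v\rangle=0\quad\Longrightarrow\quad\langle Q'(u)v,v\rangle>0. \tag{2.3}$$
Regularity is preserved by multiplication by positive $C^1$ functions, and by the substitution $Q\mapsto D^{*}Q(D\,\cdot)$ for invertible linear $D$.

**Lemma 2.6** ([12]) *A regular mapping on a convex set is pseudo-monotone.*

*Proof* For $u\ne v$, the function $g(t)=\langle Q(v+t(u-v)),u-v\rangle$ has positive derivative at each of its zeros. So $g(0)\ge0$ implies $g(1)>0$. □

We also use two classical results.

**Proposition 2.7** ([16]) *Every monotone mapping on a subset of $H$ has a maximal monotone set-valued extension $\mathcal A$. For $\lambda>0$, the resolvent $G=(I+\lambda\mathcal A)^{-1}$ is nonexpansive and defined on all of $H$. The mapping $T=(I-G)/\lambda$ is monotone and Lipschitz, and $T(x)\in\mathcal A(Gx)$.*

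**Proposition 2.8** ([20]) *Let $\mathcal K\subset\mathbb R^n$ be a closed, convex, pointed cone with nonempty interior. If $e^{tX}\mathcal K\subset\mathcal K$ for all $t\ge0$, then the largest real part of an eigenvalue of $X$ is itself an eigenvalue, with an eigenvector in $\mathcal K$.*

## 3 Reduction theorems

We begin with affine mappings. The occurrence of a single negative eigenvalue in the proof is known from Crouzeix and Schaible [5]. The new point is the factor $\ell^{-\gamma}$, which requires no symmetry of $L$.

**Theorem 3.1** *Let $\operatorname{int}C\neq\emptyset$ and $Q(u)=Lu+q$, where $L$ is a bounded linear operator on $H$. Then $Q$ is quasi-monotone on $C$ if and only if there exist $\gamma\in[0,2]$ and a continuous affine function $\ell$, positive on $\operatorname{int}C$, such that $\ell^{-\gamma}Q$ is monotone on $\operatorname{int}C$.*

*Proof* Sufficiency follows from Lemma 2.4(i) and the continuity of $Q$.

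For necessity, assume that $0\in\operatorname{int}C$. We seek $\ell(u)=1+\langle p,u\rangle$. By differentiation, monotonicity of $\ell^{-\gamma}Q$ is equivalent to
$$\ell(u)\langle Lv,v\rangle\ge\gamma\langle p,v\rangle\langle Q(u),v\rangle,\qquad u\in\operatorname{int}C,\ v\in H. \tag{3.1}$$
Write $L=S+A$, with $S$ symmetric and $A$ skew. Quasi-monotonicity along the line $u+\mathbb Rv$ gives
$$u\in\operatorname{int}C,\quad\langle Q(u),v\rangle=0\quad\Longrightarrow\quad\langle Sv,v\rangle\ge0. \tag{3.2}$$

First let $\dim H<\infty$. If $S$ is positive semidefinite, take $p=0$ and $\gamma=0$. Otherwise, (3.2) shows that $S$ has exactly one negative eigenvalue, counted with multiplicity. It also shows that $\langle Q(u),e\rangle\ne0$ whenever $u\in\operatorname{int}C$ and $\langle Se,e\rangle<0$.

Let $k\in\ker S$. Applying the last fact to $e+tk$ for all $t\in\mathbb R$, we find that $\langle Q(u),k\rangle=0$ on $\operatorname{int}C$. Hence $L^*k=0$, and then $Lk=0$. So $S$ and $A$ leave $E=(\ker S)^\perp$ invariant, and $S$ is invertible on $E$.

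The set $\{e\in E:\langle Se,e\rangle<0\}$ consists of two opposite open convex cones. By connectedness, on one of them $\langle Q(u),e\rangle>0$ for all $u\in\operatorname{int}C$. Its closure $\mathcal K$ is pointed.

Put $X=-S^{-1}A$ on $E$. Since $\langle Se,Xe\rangle=0$, the group $e^{tX}$ preserves $\langle Se,e\rangle$, and therefore preserves $\mathcal K$. Also $\operatorname{tr}X=0$. Proposition 2.8 yields $e\in\mathcal K\setminus\{0\}$ and $\theta\ge0$ with $Xe=\theta e$, that is,
$$p:=L^*e=(1+\theta)Se\ne0.$$
The affine function $\ell(u)=\langle Q(u),e\rangle$ is nonconstant and nonnegative on $\operatorname{int}C$, so it is positive there. Normalize $e$ so that $\ell(0)=1$.

Given $u\in\operatorname{int}C$ and $v\in H$, let $t=\langle Q(u),v\rangle/\ell(u)$. Then $v-te$ is orthogonal to $Q(u)$. From (3.2) and $\langle Se,e\rangle\le0$ we get
$$0\le\langle Sv,v\rangle-2t\langle Se,v\rangle+t^2\langle Se,e\rangle\le\langle Lv,v\rangle-\frac{2t}{1+\theta}\langle p,v\rangle .$$
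This is (3.1) with $\gamma=2/(1+\theta)$.

For general $H$, let $V$ be a finite-dimensional subspace with orthogonal projection $P_V$. Applying the preceding case to $P_VQ$ on $C\cap V$ gives $p_V\in V$ and $\gamma_V\in[0,2]$. If $C$ contains the ball of radius $r$ about $0$, positivity of $1+\langle p_V,\cdot\rangle$ gives $\|p_V\|\le1/r$.

Direct the subspaces by inclusion, and let $(p,\gamma)$ be a cluster point of the net $(p_V,\gamma_V)$, using the weak topology of $H$. Any fixed $u,v$ eventually lie in $V$, so (3.1) holds and $\ell\ge0$ on $\operatorname{int}C$. Since $\ell(0)=1$, the function $\ell$ cannot vanish at an interior point. □

The next theorem identifies all limits of rescaled monotone mappings. The weights in its first step solve inequalities of the kind considered by John [9], and their construction is a multiplicative form of Rockafellar's [17].

**Theorem 3.2** *Let $C\subset\mathbb R^n$ be a convex body and let $Q:C\to\mathbb R^n$ be continuous. The following are equivalent:*

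(a) *$Q$ satisfies the product condition;*

(b) *$Q$ is a uniform limit on $C$ of mappings $\varphi M$, where $\varphi$ is smooth and positive and $M$ is smooth and strongly monotone on $\mathbb R^n$;*

(c) *$Q$ is a pointwise limit of rescaled monotone mappings on $C$.*

*Proof* Clearly (b) implies (c), and (c) implies (a) by Lemma 2.4. Assume (a), with $0\in\operatorname{int}C$. The mappings $Q(t\,\cdot)$ converge uniformly to $Q$ as $t\uparrow1$. We may therefore suppose that $Q$ is continuous and satisfies the product condition on an open convex set $\Omega\supset C$.

Fix $0<\varepsilon\le1/100$ and put $K=\{u\in C:\|Q(u)\|\ge\varepsilon\}$. If $K$ is empty, a small multiple of the identity approximates $Q$ within $2\varepsilon$. Otherwise choose $r>0$ so that the closed $2r$-neighborhood $K'$ of $K$ lies in $\{u\in\Omega:Q(u)\ne0\}$, and so that $\nu=Q/\|Q\|$ satisfies
$$\|\nu(y)-\nu(u)\|\le\varepsilon\qquad\text{for }u\in K,\ \|y-u\|\le2r.$$
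Let $F\subset K'$ be a finite $\varepsilon r$-net of $K'$.

*Step 1: weights on $F$.* Draw an arc from $y$ to $y'$ in $F$ when $a=\langle Q(y),y'-y\rangle>0$. In that case $b=\langle Q(y'),y'-y\rangle$ is positive too. Indeed, for small $s>0$ the point $y_s=y+sQ(y')$ still satisfies $\langle Q(y_s),y'-y_s\rangle>0$, so quasi-monotonicity gives $b\ge s\|Q(y')\|^2$.

Give this arc the gain $a/b$. By (2.1), the product of the gains around any closed walk is at most $1$. Hence there is a largest product of gains $w(y)$ over all walks ending at $y$, where the empty walk has product $1$. Every arc satisfies $w(y)a\le w(y')b$. This is the monotonicity inequality for $wQ$ at the pair $y,y'$. If no arc joins the pair, that inequality is immediate from the signs. Thus $wQ$ is monotone on $F$.

*Step 2: extension.* Apply Proposition 2.7 to $wQ|_F$, with $\lambda$ so small that $\lambda\|wQ\|\le\varepsilon r$ on $F$. Then
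$$\langle T(x),Gx-y\rangle\ge w(y)\langle Q(y),Gx-y\rangle,\qquad y\in F. \tag{3.3}$$
Let $u\in K$ and $\|x-u\|\le\varepsilon r$. Choose $y_0\in F$ within $\varepsilon r$ of $x$. Since $G(y_0+\lambda w(y_0)Q(y_0))=y_0$, we have $\|Gx-y_0\|\le2\varepsilon r$. Consequently $\|Gx-u\|\le4\varepsilon r$.

*Step 3: directions.* Let $e$ be a unit vector with $\langle\nu(u),e\rangle\ge7\varepsilon$, and choose $y\in F$ within $\varepsilon r$ of $u-re$. Then $Gx-y=re+\xi$ with $\|\xi\|\le5\varepsilon r$, so $\langle\nu(y),Gx-y\rangle\ge\varepsilon r$. By (3.3),
$$T(x)\ne0,\qquad\langle T(x),e\rangle>-5\varepsilon\|T(x)\|. \tag{3.4}$$

Write $T(x)=\alpha\nu(u)+g$ with $g\perp\nu(u)$. If $g\ne0$, use (3.4) with
$$e=7\varepsilon\nu(u)-\sqrt{1-49\varepsilon^2}\,g/\|g\|.$$
This gives $\|g\|\le13\varepsilon\|T(x)\|$. In all cases, therefore, $|\alpha|\ge0.99\|T(x)\|$, and (3.4) with $e=\nu(u)$ shows that $\alpha>0$. Hence $T(x)$ lies in the open convex cone
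$$\Gamma_u=\{\alpha\nu(u)+g:\ g\perp\nu(u),\ \|g\|<14\varepsilon\alpha\}.$$

*Step 4: smoothing.* Convolve $T$ with a smooth probability density supported in the ball of radius $\varepsilon r$. The result is smooth and monotone, and its value at each $u\in K$ lies in $\Gamma_u$. By compactness of $K$, this remains true after adding a small positive multiple of the identity. Call the resulting mapping $M$. On $K$ we have $M\ne0$ and $\|M/\|M\|-\nu\|\le14\varepsilon$. Put
$$\varphi=\frac{\|Q\|+\varepsilon}{\max\{\|M\|,\ \min_K\|M\|\}} .$$
Then $\|\varphi M-Q\|\le\varepsilon+14\varepsilon\|Q\|$ on $K$, and $\|\varphi M-Q\|\le3\varepsilon$ on $C\setminus K$. Approximating $\log\varphi$ uniformly on $C$ by a polynomial proves (b). □

**Corollary 3.3** *The following continuous mappings on a convex body $C\subset\mathbb R^n$ are uniform limits of rescaled monotone mappings:*

(i) *nonnegative multiples of monotone mappings;*

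(ii) *gradients of $C^1$ quasi-convex functions;*

(iii) *affine mappings that are quasi-monotone on $C$;*

(iv) *quadratic mappings that are quasi-monotone on all of $\mathbb R^n$.*

*Proof* Part (i) follows from Lemma 2.4 and Theorem 3.2. In (ii), $\langle\nabla f(u),v-u\rangle>0$ implies $f(v)>f(u)$, so there is no ascending cycle. For (iii), assume $0\in\operatorname{int}C$. By Theorem 3.1, $Q(t\,\cdot)$ is rescaled monotone on $C$ for $0<t<1$.

The argument for (iv) parallels the treatment of quasi-convex polynomials of odd degree in [2]. The polynomial $g(t)=\langle Q(u+tv),v\rangle$ never passes from a positive value to a later negative one. Its coefficient of $t^2$ is a cubic form $c(v)$, independent of $u$. If $c\equiv0$, every such $g$ is affine and nondecreasing, so $Q$ is monotone.

Otherwise $c(v)\ne0$ on a dense set. If $c(v)>0$, then $g$ is positive near $-\infty$, and hence nonnegative everywhere. If $c(v)<0$, the same applies to $-v$. By density, $\langle Q(u),v\rangle\langle Q(u'),v\rangle\ge0$ for all $u,u',v$. So all values of $Q$ lie on one ray, and (i) applies. □

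## 4 Irreducibility theorems

In $\mathbb R^3$, use cylindrical coordinates $(r,\theta,z)$ and put $A(x,y,z)=(-y,x,0)$. Fix a smooth function $\chi(r,z)$ with values in $[0,1]$, supported in $[\frac12,2]\times[-1,1]$ and equal to $1$ on $\{1\}\times[-\frac12,\frac12]$. Let $N\ge1$ bound its first partial derivatives. For an integer $k\ge2$ and $\alpha,\eta>0$, define
$$R(u)=Au+\eta\big(u+h(u)e_3\big),\qquad h=\alpha\chi(r,z)\cos k\theta. \tag{4.1}$$
This is a smooth, compactly supported perturbation of a linear mapping. We will evaluate it at the points
$$w_j=\Big(\cos\frac{j\pi}k,\ \sin\frac{j\pi}k,\ -(-1)^j\frac\alpha2\Big),\qquad j\in\mathbb Z/2k\mathbb Z.$$
For $\alpha\le1$, the third component of $R(w_j)$ is $(-1)^j\eta\alpha/2$.

**Lemma 4.1** *If $\alpha N\le1/4$ and $k\alpha\eta\le1/40$, then $\langle R'(u)v,v\rangle\ge\eta\|v\|^2/4$ whenever $\langle R(u),v\rangle=0$.*

*Proof* This is clear outside the support of $h$. On the support, let $v_r,v_\theta,v_z$ be the components of $v$ in the orthonormal cylindrical frame. Then
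$$\langle R'(u)v,v\rangle=\eta\Big[\|v\|^2+v_z\Big(h_rv_r+h_zv_z+\frac{h_\theta}{r}v_\theta\Big)\Big].$$
The orthogonality condition reads $rv_\theta=-\eta(\langle u,v\rangle+hv_z)$. Since $r\ge1/2$, $\|u\|\le\sqrt5$ and $|h|\le1/4$, it gives $|v_\theta|\le5\eta\|v\|$. Also $|h_r|,|h_z|\le1/4$ and $|h_\theta/r|\le2k\alpha$. The bracket is therefore at least $(\frac12-10k\alpha\eta)\|v\|^2\ge\|v\|^2/4$. □

**Theorem 4.2** *Let $\dim H\ge3$ and $0<\varepsilon<1$. There exist a smooth, Lipschitz, sequentially weakly continuous, pseudo-monotone mapping $Q:H\to H$ and a finite set $F$ with the following properties. We have $\|Q\|\le1$ on $H$ and $\|Q\|=1$ on $F$. For every monotone $M:F\to H$ there is a point $u\in F$ at which*
$$\langle M(u),Q(u)\rangle\le\varepsilon\|M(u)\|. \tag{4.2}$$
*In particular, every rescaled monotone $\widetilde Q$ on $F$ satisfies $\max_F\|Q-\widetilde Q\|\ge\sqrt{1-\varepsilon^2}$.*

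*Proof* Take $\alpha=1/(4N)$ and $\eta=1/(10k)$ in (4.1). By Lemma 4.1, $R$ is regular. Put
$$D=\operatorname{diag}(1,1,k^{3/2}),\qquad Q_1(u)=DR(Du),\qquad u_j=D^{-1}w_j,\qquad F=\{u_j\}.$$
Then $Q_1$ is regular and Lipschitz. The horizontal part of $Q_1(u_j)$ has norm $\sqrt{1+\eta^2}$, and its third component is $(-1)^j\alpha\sqrt k/20$.

Let $\kappa$ be the common value of $\|Q_1(u_j)\|$, and set
$$Q=\frac{2\kappa\,Q_1}{\kappa^2+\|Q_1\|^2}.$$
This mapping is smooth, regular and Lipschitz, and has the required norms. Identify $\mathbb R^3$ with a subspace of $H$, and extend $Q$ by composing it with the orthogonal projection onto that subspace. The extension is pseudo-monotone by Lemma 2.6. It is sequentially weakly continuous because the projection has finite rank.

Consider the second differences $f_j=u_{j+1}-2u_j+u_{j-1}$. The horizontal part of $f_j$ has norm $2-2\cos(\pi/k)\le\pi^2k^{-2}$, and its third component is $2(-1)^j\alpha k^{-3/2}$. Thus both $Q(u_j)$ and $f_j/\|f_j\|$ equal $(-1)^je_3+O(k^{-1/2})$, uniformly in $j$. Fix $k$ so large that
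$$\big\|Q(u_j)-f_j/\|f_j\|\big\|\le\varepsilon\qquad\text{for all }j. \tag{4.3}$$

For monotone $M$, summation by parts gives
$$\sum_j\langle M(u_j),f_j\rangle=-\sum_j\langle M(u_{j+1})-M(u_j),u_{j+1}-u_j\rangle\le0. \tag{4.4}$$
Some term on the left is nonpositive, and (4.3) gives (4.2) at the corresponding point $u$. Finally, if $\widetilde Q=\varphi M$ and $s=\|\widetilde Q(u)\|$, then
$$\|Q(u)-\widetilde Q(u)\|^2\ge1-2\varepsilon s+s^2\ge1-\varepsilon^2.\qquad\square$$

**Remark 4.3** (i) The limiting constants are optimal. The zero mapping is at distance $1$ from $Q$. Moreover, if $p$ solves the dual problem on the convex hull of $F$, then the strongly monotone mapping $M(u)=u-p$ satisfies $\langle M,Q\rangle\ge0$ on $F$.

(ii) The theorem also separates the two classes algorithmically. Let agents on a ring perform the iteration $u_j\leftarrow u_j+\sigma f_j-\lambda g_j$. Here $\sigma,\lambda>0$, $f_j$ is the second difference, and $g_j$ is an inexact value with $\|g_j-Q(u_j)\|\le\varepsilon\|Q(u_j)\|$, where $\varepsilon<1$.

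If $Q=\varphi M$ is rescaled monotone, then at a rest point $\langle M(u_j),f_j\rangle\ge0$, with equality only if $Q(u_j)=0$. By (4.4), all $Q(u_j)$ and $f_j$ vanish, so the agents agree on a zero of $Q$. For the mapping of Theorem 4.2 and $\lambda=\sigma\|f_j\|$, on the other hand, (4.3) gives a rest point at which no agent is at a zero.

We next show that irreducibility is typical.

**Theorem 4.4** *Let $C\subset\mathbb R^n$ be a convex body, with $n\ge3$. Let $\mathcal X$ be the space of continuous semistrictly quasi-monotone mappings $C\to\mathbb R^n$, with the uniform metric. The members of $\mathcal X$ that are not pointwise limits of rescaled monotone mappings form an open dense subset of $\mathcal X$. The same holds for the spaces of continuous pseudo-monotone and of continuous quasi-monotone mappings.*

*Proof* By Theorem 3.2, these members are exactly those that violate (2.1) on some ascending cycle. This is an open condition. For density, it suffices to approximate the mappings $\varphi M$ of Theorem 3.2(b) by regular mappings that violate (2.1). The factor $\varphi$ affects neither property, so we only need to perturb a smooth strongly monotone $M$.

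Choose an interior point of $C$ at which $M\ne0$, and make it the origin. In suitable orthonormal coordinates $u=(x,z)\in\mathbb R^{n-1}\times\mathbb R$, we can write $M=\psi\cdot(q,1)$ near $0$, with $\psi>0$ and $q(0)=0$. For a mapping of the form $(q,1)$, condition (2.3) says that
$$\langle q_xw,w\rangle-\langle q,w\rangle\langle q_z,w\rangle>0\qquad\text{for }0\ne w\in\mathbb R^{n-1}. \tag{4.5}$$

*Step 1: inserting a twist.* Let $J$ be the linear map of $\mathbb R^{n-1}$ with $Je_1=e_2$, $Je_2=-e_1$, and $Je_i=0$ otherwise. Put $q_0(x,z)=x+Jx$. By (4.5) at the origin, there are $\mu\in(0,1)$ and $B\ge2$ such that, on a small ball about $0$ inside $C$, both $q$ and $q_0$ satisfy
$$\langle q_xw,w\rangle\ge\mu\|w\|^2,\qquad\|q'\|\le B,\qquad\|q(u)\|\le B\|u\|.$$

For small $\rho>0$, choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ near $0$, supported in $\{\|u\|<\rho\}$, and satisfying $\|u\|\,\|\nabla\zeta(u)\|\le\mu/(4B)$. A slowly varying function of $\log\|u\|$ will do. Then $q_1=(1-\zeta)q+\zeta q_0$ satisfies
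$$\langle(q_1)_xw,w\rangle\ge\tfrac\mu2\|w\|^2,\qquad\|q_1'\|\le2B,\qquad\|q_1\|\le B\rho$$
for $\|u\|\le\rho$. So $q_1$ satisfies (4.5) there once $4B^2\rho<\mu$. Fix $s>0$ such that $\zeta=1$ near $\{\|x\|\le s,\ |z|\le3s^2\}$.

*Step 2: an ascending path that goes down.* Consider the path that starts at $(0,s^2)$, visits the points
$$\Big(s\cos\tfrac{j\pi}4\,e_1+s\sin\tfrac{j\pi}4\,e_2,\ \ 2s^2-\tfrac j3s^2\Big),\qquad j=0,\dots,15,$$
and ends at $(0,-s^2)$. For the mapping $(q_0,1)$, its first and last steps have $a_i=s^2$, and its other steps have $a_i=(\sqrt2-\frac43)s^2$. All these numbers are positive.

*Step 3: inserting an oscillation.* Choose smooth functions $\beta(x)$ and $\omega(z)$ with values in $[0,1]$ as follows. The function $\beta$ equals $1$ for $\|x\|\le\frac12$ and vanishes for $\|x\|\ge1$. The function $\omega$ equals $1$ for $|z|\le s^2/2$ and vanishes for $|z|\ge s^2$. Fix $c>0$ with $c(\|\nabla\beta\|_\infty+6)<1$. For small $\delta\in(0,s)$, put
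$$q_2=q_1+c\,\delta\,\beta(x/\delta)\,\omega(z)\cos(z/\delta^2)\,e_1 .$$
On the support of the added term we have $q_1=q_0$ and $\|x\|\le\delta$. Hence, for small $\delta$,
$$\langle(q_2)_xw,w\rangle\ge(1-c\|\nabla\beta\|_\infty)\|w\|^2,\qquad\|q_2\|\le3\delta,\qquad\|(q_2)_z\|\le2c/\delta$$
there, and $q_2$ satisfies (4.5).

Define $\widetilde M=\psi\cdot(q_2,1)$ for $\|u\|<\rho$, and $\widetilde M=M$ elsewhere. This mapping is smooth and regular, and $\|\widetilde M-M\|_\infty=O(\rho+\delta)$.

*Step 4: a violating cycle.* Let $k=\lfloor s^2/(2\pi\delta^2)\rfloor$ and
$$p_j=\big(-(-1)^j\tfrac{c\delta}2e_1,\ j\pi\delta^2\big),\qquad |j|\le k.$$
The first component of $q_2(p_j)$ is $(-1)^jc\delta/2$. For the mapping $(q_2,1)$, each step from $p_j$ to $p_{j+1}$ therefore has
$$a_i=\delta^2(\pi+c^2/2),\qquad b_i=\delta^2(\pi-c^2/2).$$

Form a cycle by going from $(0,-s^2)$ through $p_{-k},\dots,p_k$ to $(0,s^2)$, and returning along the path of Step 2. On the two steps that join the $p_j$ to that path, both $a_i$ and $b_i$ tend to $s^2/2$ as $\delta\to0$. At the vertices of the return path we have $q_2=q_0$, independently of $\delta$. So the cycle is ascending for small $\delta$, and
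$$\prod_i\frac{b_i}{a_i}=O\bigg(\Big(\frac{\pi-c^2/2}{\pi+c^2/2}\Big)^{2k}\bigg)\longrightarrow0\qquad(\delta\to0).$$
Thus $\widetilde M$ violates (2.1) for small $\delta$. □

**Remark 4.5** Theorem 4.4 is false for $n=2$. A planar quasi-monotone mapping with positive second component has no ascending cycle, so every member of $\mathcal X$ near the constant $(0,1)$ satisfies the product condition. This is essentially Rose's theorem [18].

To see it, take a shortest ascending cycle. It has at least three vertices, and $\langle Q(u_i),u_j-u_i\rangle\le0$ for $j\ne i+1$. So $u_{i+1}$ is the only vertex maximizing $\langle Q(u_i),\cdot\rangle$. The vertices therefore have distinct abscissas and lie on the graph of a concave function. No vertex $u_j$ can have its abscissa between those of $u_i$ and $u_{i+1}$, since this would give $\langle Q(u_i),u_j-u_i\rangle>0$. The leftmost vertex then has only one possible neighbor, a contradiction.

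Finally, Theorem 3.2 needs cycles of unbounded length.

**Proposition 4.6** *Let $C$ be the ball of radius $2$ about the origin in $\mathbb R^3$. For every $m$ there is a smooth regular mapping on $C$ that is rescaled monotone on every $m$-point subset, but violates the product condition.*

*Proof* Take $\alpha=4/k$ and $\eta=1/160$ in (4.1), with $k\ge16N$. By Lemma 4.1, $R$ is regular. On the cycle $(w_j)$,
$$a_j=\sin\tfrac\pi k+\eta\Delta,\qquad b_j=\sin\tfrac\pi k-\eta\Delta,\qquad \Delta=\tfrac{\alpha^2}2-1+\cos\tfrac\pi k>0 .$$
Since $a_j>b_j\ge0$, inequality (2.1) fails.

On $C$, both $R$ and $R'$ are bounded independently of $k$, and $\|R\|\ge\frac12$ on the support of $h$. There, split $v$ into its components along and orthogonal to $R(u)$. Lemma 4.1 and Young's inequality then give a constant $\lambda>0$, independent of $k$, with
$$\langle R'(u)v,v\rangle+\lambda\langle R(u),v\rangle^2\ge\tfrac\eta8\|v\|^2.$$
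Off the support this inequality is immediate. By differentiation, there is $\rho>0$, independent of $k$, such that for every $u_0\in C$ the mapping
$$R_{u_0}(u)=e^{\lambda\langle R(u_0),u-u_0\rangle}R(u)$$
is monotone on $\{u\in C:\|u-u_0\|\le\rho\}$. There is also a constant $B$, independent of $k$, such that
$$\|R_{u_0}(u)-Au-\eta u\|\le Bt\qquad\text{if }\|u-u_0\|\le t\text{ and }1/k\le t\le\rho. \tag{4.6}$$

Fix $\Lambda\ge\max\{2,2B/\eta\}$ and take $k\ge\Lambda^{m^2}/\rho$. Given $m$ points of $C$, there is a number $t=\Lambda^i/k$, with $0\le i\le m^2$, such that none of their mutual distances lies in $(t,\Lambda t]$. Being at distance at most $t$ is then an equivalence relation on these points.

On each class use $R_{u_0}$, where $u_0$ is a point of that class. The resulting positive multiple of $R$ is monotone within each class. For two points in different classes, at distance $d>\Lambda t$, (4.6) bounds the monotonicity expression from below by $\eta d^2-2Btd\ge0$. □

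## 5 Numerical examples

The following examples show that the degrees in Corollary 3.3(iii) and (iv) cannot be raised. In both, $J$ denotes rotation of the plane through $\pi/2$.

**Example 5.1** For $u=(x,y)\in\mathbb R^2$, let
$$Q(x,y)=\big(-y(x^2-xy+y^2),\ \ x(x^2+xy+y^2)\big).$$
We first show that $Q$ is pseudo-monotone on the whole plane. Direct computation gives
$$\langle Q(u),u\rangle=2x^2y^2,\qquad\det Q'(u)=3\big[(x^2-xy-y^2)^2+2x^2y^2\big].$$
Euler's identity gives $Q'(u)u=3Q(u)$, and $J^*Q'J$ is the transposed adjugate of $Q'$. So for $v=JQ(u)$,
$$\langle Q'(u)v,v\rangle=\tfrac13\det Q'(u)\,\langle Q(u),u\rangle .$$
Thus (2.3) holds off the coordinate axes.

At a nonzero point of an axis, the line through that point orthogonal to $Q$ is the axis itself. The proof of Lemma 2.6 therefore applies to every line that misses the origin. On a line through the origin, $\langle Q(tv),v\rangle=2t^3v_1^2v_2^2$ is nondecreasing. Hence $Q$ is pseudo-monotone.

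Now consider the eight-point cycle given by $u_1=(3,0)$, $u_2=(1,1)$ and $u_{i+2}=Ju_i$. Since $Q(Ju)=JQ(u)$, the values of $a_i$ and $b_i$ below repeat four times.

| $i$ | $u_i$ | $Q(u_i)$ | $u_{i+1}-u_i$ | $a_i$ | $b_i$ |
|---|---|---|---|---|---|
| 1 | $(3,0)$ | $(0,27)$ | $(-2,1)$ | $27$ | $5$ |
| 2 | $(1,1)$ | $(-1,3)$ | $(-1,2)$ | $7$ | $27$ |

The cycle is ascending and $\prod_i b_i/a_i=(5/7)^4<1$. By homogeneity it can be shrunk into any disc about the origin. On such a closed disc the extragradient method converges, with the usual step sizes, by [21]. Yet $Q$ is not a pointwise limit of rescaled monotone mappings there.

**Example 5.2** Write $u=(x,y,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and put
$$C=\{\|x\|+\|y\|\le\sqrt6,\ -1\le z\le41\},\qquad Q_\varepsilon(u)=(0,Jy,1)+\varepsilon\,(x+zJx,\ y,\ 0).$$
This quadratic mapping satisfies $\langle Q_\varepsilon'(u)v,v\rangle=\varepsilon\,\sigma(u,v)$, where
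$$\sigma(u,v)=\|v_x\|^2+\|v_y\|^2+v_z\langle Jx,v_x\rangle .$$
If $v\ne0$ and $\langle Q_0(u),v\rangle=0$, then $|v_z|\le\|y\|\|v_y\|$. Since $\|x\|\|y\|\le\frac32$ on $C$, this gives $\sigma(u,v)>0$. By compactness, $Q_\varepsilon$ is regular on $C$ for all small $\varepsilon>0$.

Identify $\mathbb R^2$ with $\mathbb C$, and form a closed curve $c$ in $C$ from the following four pieces. Each straight segment is traversed in unit time.

| Piece | Duration | $\sigma(c,\dot c)$ |
|---|---|---|
| $(\sqrt6\,e^{-it/2},\,0,\,t)$ | $40$ | $-3/2$ |
| segment to $(0,\sqrt6,41)$ | $1$ | $12$ |
| $(0,\,\sqrt6\,e^{it/3},\,41-t)$ | $42$ | $2/3$ |
| segment to $(\sqrt6,0,0)$ | $1$ | $12$ |

On every piece $\langle Q_0(c),\dot c\rangle=1$. The integral in (2.2) for $Q_\varepsilon$ is therefore
$$\varepsilon\big(-60+12+28+12+o(1)\big)=\varepsilon(-8+o(1)).$$
By Lemma 2.4, for all small $\varepsilon>0$ the pseudo-monotone quadratic mapping $Q_\varepsilon$ is not a pointwise limit of rescaled monotone mappings on $C$.

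We do not know whether a quadratic example exists in dimension two, three or four, nor whether the conclusion of Theorem 4.2 holds in the plane.

## References

1. Aguiar, V.H., Hjertstrand, P., Serrano, R., Evren, Ö.: A rationalization of the weak axiom of revealed preference. arXiv:1906.00296
2. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. 137 (2013)
3. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
4. Chang, S.-S., Salahuddin, Wang, L., Liu, M.: On the weak convergence for solving semistrictly quasi-monotone variational inequality problems. J. Inequal. Appl. (2019)
5. Crouzeix, J.-P., Schaible, S.: Generalized monotone affine maps. SIAM J. Matrix Anal. Appl. 17 (1996)
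6. Daniilidis, A., Hadjisavvas, N.: Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. J. Optim. Theory Appl. 102 (1999)
7. Fenchel, W.: Convex Cones, Sets and Functions. Princeton University (1953)
8. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. 10 (2003)
9. John, R.: The concave nontransitive consumer. J. Glob. Optim. 20 (2001)
10. Kannai, Y.: Approximation of convex preferences. J. Math. Econ. 1 (1974)
11. Kannai, Y.: Concavifiability and constructions of concave utility functions. J. Math. Econ. 4 (1977)
12. Karamardian, S., Schaible, S., Crouzeix, J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. 76 (1993)
13. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12 (1976)
14. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. 77 (2020)
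15. Mas-Colell, A.: Continuous and smooth consumers: approximation theorems. J. Econ. Theory 8 (1974)
16. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29 (1962)
17. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pac. J. Math. 17 (1966)
18. Rose, H.: Consistency of preference: the two-commodity case. Rev. Econ. Stud. 25 (1958)
19. Schaible, S.: Quasiconvex, pseudoconvex, and strictly pseudoconvex quadratic functions. J. Optim. Theory Appl. 35 (1981)
20. Schneider, H., Vidyasagar, M.: Cross-positive matrices. SIAM J. Numer. Anal. 7 (1970)
21. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. 176 (2018)
22. Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. 60 (2015)
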